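# A Short Convergence Proof for Sensitivity-Assisted ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the convergence theorem of Krishnamoorthy and Kungurtsev for sensitivity-assisted ADMM, in which nonconvex local losses are handled up to a gradient residual $D$. We give a proof from two observations. Consecutive values of the augmented Lagrangian can both be compared with the objective at one point, and each worker's update halves its distance to that point, up to $O(D)$. The theorem is false as printed, and we refute its inequalities using runs of the algorithm itself. We prove the corrected statement over the whole original range of penalty parameters, without using convexity of the regularizer.

## 1 Introduction

In distributed learning by the alternating directions method of multipliers (ADMM), workers update local models $\tilde x_i$ and multipliers $\lambda_i$, and a master updates a shared model $x_0$. The sensitivity-assisted variant (sADMM) of Krishnamoorthy and Kungurtsev [1] replaces local solves by predictor and corrector steps, which leave a residual of norm at most $D$.

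Their main result [1, Theorem 2] concerns losses $J_i$ with $L_i$-Lipschitz gradients. It asserts that, for some $\tilde D$ proportional to $D^2$,

$$
\limsup_{k\to\infty}\|x_0^{k+1}-x_0^k\|\le\tilde D,\qquad
\limsup_{k\to\infty}\|\tilde x_i^{k+1}-\tilde x_i^k\|\le\tilde D, \tag{1}
$$

and that at every limit point

$$
\|\nabla J_i(x_i^*)+\lambda_i^*\|^2\le\frac{D^2}{2L_i},\qquad
\|x_i^*-x_0^*\|\le\frac{2L_i^2\tilde D+8D^2}{\rho}, \tag{2}
$$

where $\rho$ is the penalty parameter.

**This statement is false as printed.** It needs three corrections.

1. The norms in (1) must be squared (Example 1). The feasibility bound in (2) is squared accordingly, with denominator $\rho^2$.
2. The constant $D^2/(2L_i)$ must be replaced by $D^2$, which is attained (Example 2). The printed constant follows when $L_i\le 1/2$.
3. In general, the step and feasibility bounds hold only on average. The upper limits in (1) can be infinite (Example 3), and boundedness of the iterates does not restore the bounds (Example 4).

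We recover the bounds on upper limits and on every limit point when the augmented Lagrangian has a finite limit. The existence of its limit is taken for granted in [1, Lemma 3].

**Related work.** The analysis in [1] adapts the three lemmas of Hong, Luo and Razaviyayn [2]. These bound the multiplier increments by the primal increments, split the change in the augmented Lagrangian into primal and dual contributions, and bound the Lagrangian from below. We keep their merit function and their relation between multipliers and gradients.

Themelis and Patrinos [3] streamlined the exact case using the Douglas–Rachford envelope. The lower estimate in our Lemma 1 is an inexact form of their Proposition 3.3(ii). They obtain descent from a separate expansion [3, Theorem 4.1]. Both [2] and [3] allow smaller penalties than are considered in [1] or here.

Averaged bounds under inexact local solves are known for the related methods FedPD [4] and FedDR [5]. Tracking the objective together with the disagreement between models appears in the analysis of FedDyn [6].

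**Main contribution.** We remove the separate descent computation. The estimate normally used to bound the Lagrangian from below is two-sided. Applied twice at the same point $x_0^{k+1}$, and combined with a one-line contraction, it also gives descent. No increment of the Lagrangian is expanded, and no dual ascent has to be balanced against primal descent. Neither the master's optimality condition nor the switching threshold of sADMM is used.

## 2 Problem formulation

The problem is to minimize

$$
F(x):=h(x)+\sum_{i=1}^N J_i(x),\qquad x\in\mathbb R^n,
$$

where the $J_i$ are smooth and possibly nonconvex, and $h:\mathbb R^n\to\mathbb R$ is a regularizer. Introducing copies $x_i=x_0$ gives the augmented Lagrangian

$$
\mathcal L(\{x_i\},x_0,\{\lambda_i\})=h(x_0)+\sum_{i=1}^N\mathcal L_i(x_i,x_0,\lambda_i),
$$

$$
\mathcal L_i(x_i,x_0,\lambda_i)=J_i(x_i)+\lambda_i^{\mathsf T}(x_i-x_0)+\frac\rho2\|x_i-x_0\|^2 .
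$$

We study any sequence that satisfies, for $k\ge0$,

$$
x_0^{k+1}\in\arg\min_{x_0}\mathcal L(\{\tilde x_i^k\},x_0,\{\lambda_i^k\}), \tag{3a}
$$

$$
\nabla_{x_i}\mathcal L_i(\tilde x_i^{k+1},x_0^{k+1},\lambda_i^k)=\epsilon_i^{k+1},\qquad \|\epsilon_i^{k+1}\|\le D, \tag{3b}
$$

$$
\lambda_i^{k+1}=\lambda_i^k+\rho(\tilde x_i^{k+1}-x_0^{k+1}). \tag{3c}
$$

Substituting (3c) into (3b) gives

$$
\nabla J_i(\tilde x_i^k)+\lambda_i^k=\epsilon_i^k\qquad(k\ge1). \tag{4}
$$

## 3 Sensitivity-assisted ADMM

Algorithm 1 of [1] realizes (3b) as follows. Worker $i$ minimizes $\mathcal L_i(\cdot,x_0^{k+1},\lambda_i^k)$ exactly at the first iteration, and whenever $\|\tilde x_i^k-x_0^k\|$ exceeds a threshold $R>0$. Otherwise it takes the tangential predictor

$$
\tilde x_i^{k+1}=\tilde x_i^k-\big(\nabla^2J_i(\tilde x_i^k)+\rho I\big)^{-1}\big[\lambda_i^k-\lambda_i^{k-1}-\rho(x_0^{k+1}-x_0^k)\big], \tag{5}
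$$

followed by Newton corrections for as long as the residual exceeds $D$. Formula (5) is needed only in Section 6.

## 4 Convergence properties

The hypotheses are those of [1, Assumption 3].

**Assumption 1.**

1. Each $\nabla J_i$ is $L_i$-Lipschitz.
2. Each $\mathcal L_i$ is strongly convex in $x_i$ with modulus $\gamma_i>0$, and $\rho\gamma_i\ge8L_i^2$.
3. $F_m:=\inf F>-\infty$.

Item 3 refers to the whole objective, as it does in [2] and in the proof of [1, Lemma 3]. A bound on the loss alone would not suffice, as $J_i=0$ with a nonzero linear $h$ shows.

We may take $\gamma_i$ to be the largest modulus, so that $|\gamma_i-\rho|\le L_i$. If one of $\rho,\gamma_i$ were below $2L_i$, the other would be below $3L_i$, and their product would be below $6L_i^2$. Hence

$$
L_i\le\tfrac12\min\{\rho,\gamma_i\}. \tag{6}
$$

Put $\rho_m=\min\{\rho,\gamma_1,\dots,\gamma_N\}$ and $\delta=D/\rho_m$. For $k\ge1$ write

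$$
\mathcal L^k=\mathcal L(\{\tilde x_i^k\},x_0^k,\{\lambda_i^k\}),\qquad
a_i^k=\|\tilde x_i^k-x_0^{k+1}\|,\qquad
b_i^k=\|\tilde x_i^{k+1}-x_0^{k+1}\| .
$$

Thus $a_i^k$ and $b_i^k$ are the distances from worker $i$ to $x_0^{k+1}$ before and after its update. Both lemmas below come from the following consequence of (4):

$$
\|\nabla J_i(y)+\lambda_i^k\|\le L_i\|\tilde x_i^k-y\|+D\qquad\text{for all }y. \tag{7}
$$

**Lemma 1.** (Lower estimate as in [3, Proposition 3.3(ii)].) *Let $k\ge1$, $y\in\mathbb R^n$ and $t_i=\|\tilde x_i^k-y\|$. Then*

$$
\rho\sum_i\Big(\tfrac14t_i^2-\delta t_i\Big)\le
\mathcal L(\{\tilde x_i^k\},y,\{\lambda_i^k\})-F(y)\le
\rho\sum_i\Big(\tfrac34t_i^2+\delta t_i\Big).
$$

*Proof.* The middle expression equals

$$
\sum_i\Big(\big[J_i(\tilde x_i^k)-J_i(y)+\lambda_i^{k\mathsf T}(\tilde x_i^k-y)\big]+\tfrac\rho2t_i^2\Big).
$$

The square bracket is the integral of $\nabla J_i+\lambda_i^k$ along the segment from $y$ to $\tilde x_i^k$. By (7) and (6), its absolute value is at most $\frac12L_it_i^2+Dt_i\le\rho(\frac14t_i^2+\delta t_i)$. ∎

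**Lemma 2.** *For $k\ge1$, we have $b_i^k\le\frac12a_i^k+2\delta$.*

*Proof.* The function $\mathcal L_i(\cdot,x_0^{k+1},\lambda_i^k)$ has gradient $\epsilon_i^{k+1}$ at $\tilde x_i^{k+1}$, and gradient $\nabla J_i(x_0^{k+1})+\lambda_i^k$ at $x_0^{k+1}$. Strong convexity and (7) therefore give $\gamma_ib_i^k\le L_ia_i^k+2D$. Now apply (6). ∎

**Theorem 1.** *Let Assumption 1 and (3) hold, and set $\tilde D=N(77D/\rho_m)^2$.*

1. *The steps satisfy*
$$
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\|x_0^{k+1}-x_0^k\|^2\le\tilde D,\qquad
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\sum_i\|\tilde x_i^{k+1}-\tilde x_i^k\|^2\le\tilde D .
$$

2. *If $\mathcal L^k$ has a finite limit, then*
$$
\limsup_{k\to\infty}\|x_0^{k+1}-x_0^k\|^2\le\tilde D,\qquad
\limsup_{k\to\infty}\sum_i\|\tilde x_i^{k+1}-\tilde x_i^k\|^2\le\tilde D .
$$

3. *Every limit point satisfies $\|\nabla J_i(x_i^*)+\lambda_i^*\|^2\le D^2$. The bounds*
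$$
\|x_i^*-x_0^*\|^2\le\frac{2L_i^2\tilde D+8D^2}{\rho^2}\qquad(i=1,\dots,N)
$$
*hold at every limit point under the hypothesis of part 2, and at some limit point of every bounded run.*

*Proof.* By (3a), $\mathcal L^k\ge\mathcal L(\{\tilde x_i^k\},x_0^{k+1},\{\lambda_i^k\})$. Apply Lemma 1 at iterations $k$ and $k+1$, both times with $y=x_0^{k+1}$:

$$
\mathcal L^k\ge F(x_0^{k+1})+\rho\sum_i\Big(\tfrac14(a_i^k)^2-\delta a_i^k\Big), \tag{8a}
$$

$$
\mathcal L^{k+1}\le F(x_0^{k+1})+\rho\sum_i\Big(\tfrac34(b_i^k)^2+\delta b_i^k\Big). \tag{8b}
$$

The first line shows that $\mathcal L^k\ge F_m-N\rho\delta^2$. Subtract the second line from the first, insert Lemma 2, and use $3\delta a\le a^2/32+72\delta^2$. With $A_k=(\sum_i(a_i^k)^2)^{1/2}$, this gives

$$
\frac{\mathcal L^k-\mathcal L^{k+1}}{\rho}\ge\sum_i\Big(\tfrac1{16}(a_i^k)^2-3\delta a_i^k-5\delta^2\Big)\ge\tfrac1{32}A_k^2-77N\delta^2 . \tag{9}
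$$

For a nonnegative sequence $u$, let $[u]$ denote $\limsup_K(\frac1K\sum_{k\le K}u_k^2)^{1/2}$ in part 1, and $\limsup_k u_k$ in part 2. The partial sums of the left side of (9) are bounded above, and in part 2 that side tends to zero. Since $32\cdot77<50^2$, in both cases $[A]\le50\sqrt N\delta$.

By the triangle inequality and Lemma 2, for $k\ge2$,

$$
\|x_0^{k+1}-x_0^k\|\le a_1^k+b_1^{k-1}\le A_k+\tfrac12A_{k-1}+2\delta,
$$

$$
\Big(\sum_i\|\tilde x_i^{k+1}-\tilde x_i^k\|^2\Big)^{1/2}\le\Big(\sum_i(a_i^k+b_i^k)^2\Big)^{1/2}\le\tfrac32A_k+2\sqrt N\delta .
$$

The functional $[\,\cdot\,]$ is monotone, sublinear and invariant under index shifts. Its value on either left side is therefore at most $77\sqrt N\delta=\tilde D^{1/2}$. This proves parts 1 and 2.

The first claim of part 3 is the limit of (4). For the second, (3c) and (4) give

$$
\rho^2\|\tilde x_i^{k+1}-x_0^{k+1}\|^2=\|\lambda_i^{k+1}-\lambda_i^k\|^2\le2L_i^2\|\tilde x_i^{k+1}-\tilde x_i^k\|^2+8D^2 .
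$$

Under the hypothesis of part 2, pass to the limit along any convergent subsequence. For a bounded run, part 1 gives $\liminf_k\sum_i\|\tilde x_i^{k+1}-\tilde x_i^k\|^2\le\tilde D$. Choose a subsequence that attains this lower limit and along which the iterates with index $k+1$ converge. ∎

## 5 Implementation aspects

### 5.1 Weaker requirements

The proof uses (3a) only to know that the master does not increase $\mathcal L$. Thus $h$ may be nonconvex, and any master update with that property is allowed. Any local solver satisfying (3b) is also covered, including every realization of the stochastic sADMM of [1].

The condition $\rho\gamma_i\ge 8L_i^2$ enters only through (6), so $8$ may be replaced by $6$. In particular, the boundary case $\rho\gamma_i=8L_i^2$ is covered, although the descent coefficient in [1, Lemma 2] vanishes there. We have not optimized the constant $77$.

### 5.2 When averaging is unnecessary

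If $D=0$, then $\mathcal L^k$ is nonincreasing by (9) and bounded below. Part 2 applies, and (1) and (2) hold exactly as printed.

For $D>0$, a Polyak–Łojasiewicz inequality suffices, by the usual argument. Let $h$ be convex, and suppose that $2\mu(F-F_m)\le\operatorname{dist}(0,\partial F)^2$ for some $\mu>0$. This holds, for instance, when $F$ is strongly convex. The optimality condition of (3a) and the bound (7) give

$$
\operatorname{dist}\big(0,\partial F(x_0^{k+1})\big)\le\sum_i\big((\rho+L_i)a_i^k+D\big).
$$

Put $e_k=\mathcal L^k-F_m$. Then (8b), Lemma 2 and (9) yield

$$
e_{k+1}\le C_1(A_k^2+D^2)\le C_2(e_k-e_{k+1})+C_3D^2,
$$

with positive constants depending only on $N,\rho,\rho_m,\mu$. Hence $\limsup e_k\le C_3D^2$. Since also $e_k\ge-N\rho\delta^2$, inequality (9) gives $\limsup A_k^2=O(D^2)$. The bounds of part 2, and those of part 3 at every limit point, follow as before, with $\tilde D$ a larger multiple of $D^2$.

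## 6 Counterexamples

This section justifies the corrections and plays no part in the proof of Theorem 1. We prescribe the iterates and then interpolate a loss through them, a standard device in worst-case analysis (see, e.g., [7]).

### 6.1 Prescribing a run

Take $N=1$, $h=0$, $\rho=1$ and $0<D\le R$, and drop the worker index. Put $d^k=\tilde x^k-\tilde x^{k-1}$ and start with $\lambda^0=d^0:=d^1$. Then (3a) and (3c) give

$$
\lambda^k=d^k,\qquad x_0^{k+1}=\tilde x^k+d^k,\qquad \tilde x^k-x_0^k=d^k-d^{k-1},
$$

and (5) becomes $d^{k+1}=(I+\nabla^2J(\tilde x^k))^{-1}d^k$. So a sequence is a run of sADMM, with one exact solve followed only by predictors, if for all $k\ge1$

$$
\epsilon^1=0,\qquad\|\epsilon^k\|\le D,\qquad\|d^{k+1}-d^k\|\le R, \tag{10}
$$

$$
\nabla J(\tilde x^k)=\epsilon^k-d^k,\qquad \nabla^2J(\tilde x^k)\,d^{k+1}=d^k-d^{k+1}. \tag{11}
$$

In dimension one, call sequences $d^k>0$ and $\epsilon^k$ *admissible* if (10) holds, $d^2=d^1$, and

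$$
|d^{k+1}-d^k|\le d^{k+1}/10,\qquad|\epsilon^{k+1}-\epsilon^k|\le d^{k+1}/10 .
$$

Conditions (11) then prescribe $J'(\tilde x^1)=-d^1$, values of $J''$ in $[-\frac1{10},\frac1{10}]$ at the nodes $\tilde x^k$, and means of $J''$ in $[-\frac15,\frac15]$ between consecutive nodes. These data can be met by a smooth $J''$ that is constant near each node and satisfies $|J''|\le\frac14$. We take $J''$ constant on any interval whose two end values equal its mean. To the left of $\tilde x^1$ we continue $J$ affinely, with its negative slope.

Items 1 and 2 of Assumption 1 hold with $L=\frac14$ and $\gamma\ge\frac34$, and item 3 needs checking only to the right of $\tilde x^1$. Moreover,

$$
|J'-(\epsilon^k-d^k)|\le d^k/4\quad\text{on }[\tilde x^{k-1},\tilde x^k]. \tag{12}
$$

Once $J$ is bounded below, adding a constant makes it the square of a smooth function. The examples are therefore least-squares losses, as in [1].

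### 6.2 The printed constants

**Example 1 (the squares are needed).** Take $d^k=D$ and $\epsilon^k=D\min\{1,(k-1)/10\}$. Then $J$ is constant on $[\tilde x^{11},\infty)$, and $\mathcal L^k$ is eventually constant. Every step of $\tilde x$ and of $x_0$ has length $D$.

Let $D\to0$ with $\rho,L,R$ fixed. No uniform multiple of $D^2$ bounds the unsquared steps, even under the hypothesis of part 2. The order $D^2$ in parts 1 and 2 is thus optimal.

**Example 2 (the residual $D$ is attained).** Modify Example 1 by taking $d^{k+1}=\frac{10}{11}d^k$ for $k\ge11$. Conditions (11) hold with $J''=\frac1{10}$ on $[\tilde x^{11},\infty)$, so $J$ is bounded below. The run converges, and $|J'(x^*)+\lambda^*|=D$.

Now multiply $J,\rho,\lambda^k$ and $D$ by $10$. This preserves the primal iterates and Assumption 1, and it forces $L\ge1$. The first bound in (2) fails.

### 6.3 The upper limits

**Example 3 (unbounded steps).** Start as in Example 1, keep $\epsilon^k=D$ for $k\ge11$, and reduce $d^k$ admissibly to $D/2$. Then, for $m=1,2,\dots$, alternate two phases.

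- A *climb* consists of steps of length $D/2$. By (12), $J'\ge3D/8$ there, so each step raises $J$ by at least $3D^2/16$.
- An *excursion* raises $d^k$ above $m$ and returns it to $D/2$, in finitely many admissible steps. By (12), $J$ falls by at most $\frac54\sum(d^k)^2$ during it, where the sum is over its steps.

Make each climb long enough to pay for the next excursion. Then $J$ is bounded below, while $\limsup d^k=\infty$. Also $x_0^{k+1}-x_0^k=2d^k-d^{k-1}\ge0.9\,d^k$. Both upper limits in (1) are infinite, so (1) fails for every choice of $\tilde D$.

**Example 4 (a bounded run with an infeasible limit point).** Choose periodic admissible sequences as follows. Begin as in Example 3, make one climb and one excursion, and return to $(d,\epsilon)=(D,0)$. Arrange that $\max_k|d^{k+1}-d^k|=R/2$.

Choose $J'$ periodic on $\mathbb R$, with period $P$ equal to the distance travelled in one cycle. Its mean is positive if the climb is long enough. The same steps with $\epsilon^k\equiv0$ give a negative mean, by (12). Since (11) is affine in $(J,\epsilon)$, a convex combination of the two constructions gives a $P$-periodic loss $g$ with $|g''|\le\frac14$, and residuals $\epsilon^k$, satisfying (10) and (11).

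Wrap this run around a circle of radius $r=jP/(2\pi)$, where $j$ is a large integer. Let $y^k\in\mathbb R^2$ be the point at angle $\tilde x^k/r$, and let $\tau^k$ be the unit tangent there. In polar coordinates $(s,\theta)$ put

$$
G=\chi(s/r)\,g(r\theta),
$$

where $\chi$ is a smooth cutoff with values in $[0,1]$, supported in $[0.99,1.01]$ and equal to $1$ near $1$. For large $j$ we have $\|\nabla^2G\|\le0.26$. Uniformly in $k$,

$$
\nabla G(y^k)=g'(\tilde x^k)\tau^k,\qquad
\nabla^2G(y^k)=g''(\tilde x^k)\tau^k\tau^{k\mathsf T}+O(1/r),
$$

$$
y^k-y^{k-1}=d^k\tau^k+O(1/r),\qquad \tau^{k+1}=\tau^k+O(1/r).
$$

So $G$, the points $y^k$ and the residuals $\epsilon^k\tau^k$ satisfy (11) up to errors $O(1/r)$. Distinct nodes are separated by a distance bounded below independently of $j$. We can therefore remove the errors by adding, near each node, a fixed bump function times a quadratic polynomial centred there with coefficients $O(1/r)$.

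For large $j$, the resulting $J$ is smooth and compactly supported, with $\|\nabla^2J\|\le\frac27$. Assumption 1 holds because $\frac57\ge8(\frac27)^2$. The largest primal residual tends to $R/2$ as $j\to\infty$, so (10) holds as well.

The run is periodic for $k\ge2$ and has a limit point with $\|x^*-x_0^*\|\ge R/3$. Here $\rho,L,R$ are fixed and $D$ is arbitrarily small. Thus no uniform feasibility bound that vanishes with $D$ holds at all limit points, even for bounded runs.

## 7 Conclusion

The convergence analysis of sADMM reduces to a two-sided comparison between the augmented Lagrangian and the objective, together with a contraction at each worker. These give mean-square bounds of the optimal order $D^2$ under the original assumptions. The bounds hold without averaging when the Lagrangian converges or a Polyak–Łojasiewicz inequality is available, and the examples show that some additional condition is necessary.

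## References

[1] D. Krishnamoorthy and V. Kungurtsev, "Sensitivity assisted alternating directions method of multipliers for distributed statistical learning," arXiv:2009.05845. Numbering follows the version dated March 2022.

[2] M. Hong, Z.-Q. Luo and M. Razaviyayn, "Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems," *SIAM J. Optim.*, vol. 26, 2016. arXiv:1410.1390.

[3] A. Themelis and P. Patrinos, "Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results," *SIAM J. Optim.*, vol. 30, 2020. arXiv:1709.05747.

[4] X. Zhang, M. Hong, S. Dhople, W. Yin and Y. Liu, "FedPD: a federated learning framework with optimal rates and adaptivity to non-IID data," arXiv:2005.11418.

[5] Q. Tran-Dinh, N. H. Pham, D. T. Phan and L. M. Nguyen, "FedDR – randomized Douglas–Rachford splitting algorithms for nonconvex federated composite optimization," arXiv:2103.03452.

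[6] D. A. E. Acar, Y. Zhao, R. Matas Navarro, M. Mattina, P. N. Whatmough and V. Saligrama, "Federated learning based on dynamic regularization," *ICLR*, 2021. arXiv:2111.04263.

[7] C. Cartis, N. I. M. Gould and Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM J. Optim.*, vol. 20, 2010.
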